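# The Price of Determinism Beyond Submodularity: A Tight Exponent for Subset Selection over Matroids with Near-Feasible Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized algorithms can maximize a monotone $\gamma$-weakly submodular function over a matroid within a factor that depends only on $\gamma$, using only the values of independent sets. We determine how much of this guarantee survives without randomness. Fix $\gamma\in(0,1)$, and consider deterministic algorithms for rank-$k$ matroids that make polynomially many value queries, each on a set within $k^{o(1)}$ elements of being independent. We prove that the best approximation ratio of such algorithms is
$$k^{-\frac{1-\gamma}{2-\gamma}+o(1)}.$$
The hardness already holds for a partition matroid with blocks of size two. The exponent is attained by a parameter-free exchange algorithm that queries only independent sets and improves on the $\Theta(k^{-1/2})$ ratio of standard greedy. If the objective also has upper submodularity ratio $\beta$, the optimal ratio in the same model is $\max\{1/\beta,\,k^{-(1-\gamma)/(2-\gamma)}\}\cdot k^{o(1)}$. In particular, the rank-free guarantees of maximum-gain Poisson exchange cannot be derandomized in this model.

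## 1 Introduction

Many subset selection tasks ask for an independent set of a matroid that maximizes a monotone utility $f$. When $f$ is not submodular, its deviation is commonly measured by the submodularity ratio $\gamma$ of Das and Kempe (2018). Under a cardinality constraint, deterministic greedy achieves the ratio $1-e^{-\gamma}$, which is optimal with polynomially many queries (Harshaw et al., 2019).

For general matroids, the known constant-factor algorithms are randomized. Chen et al. (2018) obtained $(1+1/\gamma)^{-2}$ with Residual Random Greedy. Fu et al. (2026) then introduced maximum-gain Poisson exchange (MGPE), whose ratio approaches
$$\rho_\gamma=1-\bigl(\gamma/(2-\gamma)\bigr)^{\gamma^2/(2(1-\gamma))}.$$
This factor tends to $1-1/e$ as $\gamma\to1$. It holds whatever the rank $k$ and the upper submodularity ratio $\beta$ may be.

MGPE uses a random clock and assumes access to derivatives of the multilinear extension. Each derivative it needs is an average over subsets of one base. So MGPE depends only on values of independent sets, but it averages exponentially many of them. For submodular objectives, randomness can be removed with an arbitrarily small loss (Buchbinder and Feldman, 2024). This suggests a first question.

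> **Q1.** Can the guarantee of MGPE, or any rank-free guarantee, be obtained deterministically from polynomially many values of independent sets?

The deterministic algorithm that has been studied for this problem is standard greedy. Its ratio is $\Theta(k^{-1/2})$ for each fixed $\gamma<1$ (Zhang et al., 2026). A bad example for greedy says nothing about other algorithms, so we also ask a quantitative question.

> **Q2.** If not, what is the best deterministic ratio as a function of $k$, $\gamma$ and $\beta$?

We answer **Q1** negatively and settle **Q2** up to a factor $k^{o(1)}$ for every fixed $\gamma$. Both answers persist if the algorithm may also query slightly dependent sets.

### 1.1 Our Results

Throughout, let
$$\theta\triangleq\frac{1-\gamma}{2-\gamma}.$$
Our first result is a deterministic guarantee.

**Theorem 1.** Let $f$ be normalized, monotone and $\gamma$-weakly submodular, and let the matroid have $n$ elements and rank $k\ge2$. Algorithm 1 is deterministic, queries $f$ on $O(nk^2\log(k/\gamma))$ sets, all independent, and returns a base $S_{\rm out}$ with
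$$f(S_{\rm out})\ge\frac{\gamma^2}{7}\,k^{-\theta}\,\mathrm{OPT}.$$
If $f$ is $(\gamma,\beta)$-weakly submodular, then also $f(S_{\rm out})\ge\frac{\gamma^2}{4\beta}\mathrm{OPT}$.

Our main result shows that both bounds are essentially optimal. The *nullity* of a set is the least number of elements whose deletion makes it independent.

**Theorem 2.** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following holds for all large $k$. Let $\beta\ge1$, $1\le\nu\le k$ and $k\le Q\le e^{\log^2k}$, and put
$$\Delta\triangleq(\log k\cdot\log Q\cdot\log\log k)^{1/3}.$$
Consider the partition matroid with $k$ blocks of size two and capacity one. For every deterministic algorithm that makes at most $Q$ value queries, each of nullity at most $\nu$, there is a normalized monotone $(\gamma,\beta)$-weakly submodular $f$ with $\mathrm{OPT}>0$ and
$$\frac{f(S_{\rm out})}{\mathrm{OPT}}\le e^{C_\gamma\Delta}\max\Bigl\{\frac1\beta,\Bigl(\frac\nu k\Bigr)^{\theta}\Bigr\}.$$

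For polynomial $Q$, we have $e^{C_\gamma\Delta}=k^{o(1)}$. This gives the following characterization.

**Corollary 3.** Fix $\gamma\in(0,1)$, and consider algorithms that make polynomially many queries, each of nullity $k^{o(1)}$.

1. The optimal deterministic ratio for $\gamma$-weakly submodular objectives is $k^{-\theta+o(1)}$.
2. The optimal deterministic ratio for $(\gamma,\beta)$-weakly submodular objectives is $\max\{1/\beta,k^{-\theta}\}\,k^{o(1)}$.
3. A constant expected ratio for $\gamma$-weakly submodular objectives requires $\Omega(\log^2k/\log\log k)$ random bits in the worst case.

Both theorems concern the *self-insertion sum*
$$I(S)\triangleq\sum_{i\in S}f(i\mid S-i).$$
The analysis of MGPE controls its average over random subsets. A deterministic algorithm can rely on the pointwise bound $I(S)\le2|S|^{1-\gamma}f(S)$, and this leads to Theorem 1.

For Theorem 2, we build a weakly submodular potential of small range whose self-insertion sum is large at *every* large set queried so far. The potential only increases as queries arrive. Its steepness lets an adversary place most of the available gain on blocked elements while denying the algorithm any lasting profit from exchanges.

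### 1.2 Related Work

Table 1 compares the known guarantees with ours.

**Table 1.** Ratios over rank-$k$ matroids for fixed $\gamma\in(0,1)$.

| Method | Randomized | Ratio |
|---|---|---|
| Residual Random Greedy (Chen et al., 2018) | yes | $(1+1/\gamma)^{-2}$ |
| MGPE, with multilinear oracle (Fu et al., 2026) | yes | $\rho_\gamma-\varepsilon$ |
| Standard greedy (Zhang et al., 2026) | no | $\Theta(k^{-1/2})$ |
| **Algorithm 1** | no | $\Omega(k^{-\theta})$ |
| **Any polynomial-query algorithm with nullity $k^{o(1)}$** | no | at most $k^{-\theta+o(1)}$ |

**Weakly submodular maximization.** Gatmiry and Gomez-Rodriguez (2018) proved an $\Omega(k^{-1/2})$ ratio for greedy. Feldman and Ward (2026) showed that greedy has no constant ratio, and Zhang et al. (2026) determined its order. Fu et al. (2026) gave hard instances for MGPE. Each of these negative results concerns one algorithm.

Thiery and Ward (2022) introduced $\beta$, obtained the ratio $\gamma/(\gamma+\beta)$ with Residual Random Greedy, and analyzed a distorted local search. The exchange inequality behind Theorem 1 follows their analysis and that of Fu et al. They also exhibited a function with $\beta=\Theta(k^{1-\gamma})$. Our potential creates this kind of steepness at many adaptively chosen sets at once.

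**Deterministic submodular maximization.** For $\gamma=1$, Buchbinder and Feldman (2024) achieve $1-1/e-\varepsilon$ deterministically. A recent preprint (arXiv:2612.21633) proves that a deterministic $(1-1/e)$-approximation under a cardinality constraint needs $\Omega(n^{4/3})$ queries.

**Adaptive adversaries.** Answering queries with a growing minimum of simple functions is the resisting-oracle method of Nemirovski and Yudin (1983). We smooth this minimum by log-sum-exp (Nesterov, 2005). Zhang et al. (2026) also obtain weakly submodular functions from smooth concave ones. Our approach was motivated by the deterministic lower bounds for correlated equilibria (Hart and Nisan, 2018) and nonsmooth optimization (Jordan et al., 2023). The pigeonhole argument over scales in Lemma 7 is a standard ball-growing argument.

## 2 Preliminaries

### 2.1 Notations and Approximate Submodularity

Logarithms are natural. For a vector $w\in\mathbb R^U$, write $w(D)=\sum_{e\in D}w_e$. Inequalities between vectors are coordinatewise. For positive vectors, put $\operatorname{dist}(w,\tilde w)=\max_e|\log(w_e/\tilde w_e)|$. We write $S\triangle T$ for symmetric difference and $f(e\mid S)=f(S+e)-f(S)$. A function is *normalized* if $f(\varnothing)=0$.

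A monotone $f$ is *$\gamma$-weakly submodular* if, for all $S\subseteq T$,
$$\sum_{e\in T\setminus S}f(e\mid S)\ge\gamma\,(f(T)-f(S)).$$
It has *upper ratio* $\beta$ if, for all $S\subseteq T$,
$$\sum_{e\in T\setminus S}f(e\mid T-e)\le\beta\,(f(T)-f(S)).$$
It is *$(\gamma,\beta)$-weakly submodular* if both hold. For $\gamma\le1\le\beta$, adding a modular function with nonnegative weights preserves both properties.

### 2.2 Matroids and the Query Model

Let $\mathrm{OPT}$ be the largest value of an independent set. We use the theorem of Brualdi (1969): for any bases $B,O$ there is a bijection $h:B\to O$, equal to the identity on $B\cap O$, such that $B-i+h(i)$ is a base for each $i\in B$.

The algorithm knows the matroid, has unlimited computation, and must output an independent set. Its value oracle accepts only sets of nullity at most $\nu$. This restriction applies only to queries: our hard functions satisfy the inequalities above on all pairs $S\subseteq T$.

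## 3 Deterministic Greedy Exchange

Algorithm 1 restores approximate local optimality after each greedy insertion. It needs neither $\gamma$ nor $\beta$.

> **Algorithm 1: Greedy Exchange**
>
> 1. Set $S_0=\varnothing$.
> 2. For $p=1,\dots,k$:
>    - Let $S$ be the most valuable independent set $S_{p-1}+e$ with $e\notin S_{p-1}$.
>    - While some independent $S-i+e$, with $i\in S$ and $e\notin S$, has value greater than $(1+1/k)f(S)$, move to it.
>    - Set $S_p=S$.
> 3. Return $S_k$.

The first lemma bounds the self-insertion sum.

**Lemma 4.** If $f$ is normalized, monotone and $\gamma$-weakly submodular, then $I(S)\le2|S|^{1-\gamma}f(S)$ for every nonempty $S$.

The second separates the optimal elements that can be inserted from those that need an exchange.

**Lemma 5.** Let $F_p=f(S_p)$ and $F_{k+1}=F_k$. For $0\le p\le k$,
$$\gamma(\mathrm{OPT}-F_p)\le\frac{2I(S_p)+F_p}{\gamma}+k\,(F_{p+1}-F_p).$$

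The two terms on the right balance at sizes near $k^{1/(2-\gamma)}$. Appendix A proves both lemmas and Theorem 1.

## 4 Limitations of Deterministic Algorithms

From now on, $U$ consists of $k$ blocks $\{e,\bar e\}$. The nullity of a set is the number of blocks it contains entirely.

**Remark.** On this matroid, a uniformly random base has expected ratio at least $1-2^{-\gamma}$ with no queries. Let $u(x)$ be the expected value of a random subset of an optimal base that keeps each element independently with probability $x$. Weak submodularity gives $(1-x)u'(x)\ge\gamma(\mathrm{OPT}-u(x))$, so $u(1/2)\ge(1-2^{-\gamma})\mathrm{OPT}$. A uniform base contains such a subset with $x=1/2$.

### 4.1 Parameters

We may assume that the queries are distinct, that the first is $\varnothing$, and that the output is queried. This increases $Q$ by at most two, which affects only $C_\gamma$. Set
$$m=\lceil\log^3k\rceil,\qquad a=\gamma+\frac{15}m,\qquad W=\Bigl\lceil\frac{\Delta}{\log\log k}\Bigr\rceil,\qquad N=m^2e^{\Delta}.$$
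The target steepness is
$$s=\min\Bigl\{\frac\beta9,\ \Bigl(\frac{k}{m^{21W}N^2\nu}\Bigr)^{\frac{1-a}{2-a}}\Bigr\}\ \ge\ e^{-O(\Delta)}\min\{\beta,(k/\nu)^\theta\}.\tag{1}$$
Implicit constants depend only on $\gamma$. If $s<8^W$, then (1) makes the bound in Theorem 2 at least one for large $C_\gamma$, and $f(S)=|S|$ suffices. So assume $s\ge8^W$, and define $R\ge4$ by $(2R^{1-a})^W=s$.

The construction has $W$ stages at decreasing scales, defined backwards by
$$H=m^3s\nu,\qquad r=NH,\qquad \xi_W=m^4r,\qquad \eta_j=\frac{2R^a}{1-a}\,\xi_j,\qquad \xi_{j-1}=m^9\eta_j.$$
Also put $\eta_{W+1}=\xi_W/m^9$, $L_j=\eta_j/R$ and $t=m^4N\eta_1$.

For large $k$, the number $m$ exceeds any required constant depending on $\gamma$. Moreover, for $1\le j\le W$,
$$W\le m,\quad Q\le2^{m-3},\quad 2k^2\le2^m,\quad m^2H\le r\le\xi_j/m^4,\quad L_j\ge1,\quad t\ge m^6\eta_1.$$
Since $\eta_1\le\xi_Wm^{10W}R^{aW}$ and $R^W\le s^{1/(1-a)}$, we also have
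$$st\le m^{21W}N^2\nu\,s^{\frac{2-a}{1-a}}\le k.\tag{2}$$

### 4.2 A History-Dependent Potential

Stage $j$ uses the concave profile $\chi_j:[0,\infty)\to[0,\infty)$ given by
$$\chi_j(0)=0,\qquad \chi_j'(d)=\frac{(1-a)\,u^{a-1}}{1+u},\qquad\text{where } u=\frac{d+L_j}{\eta_j}.$$

A *history* is a family $Y$ of at most $Q$ subsets of $U$. Fix a history, a set $S$, a positive weight vector $w$ and a stage $j$. Define
$$K(y)=\exp\Bigl(-\frac{w(S\triangle y)}{m^4\eta_j}\Bigr),\qquad \mu=\sum_{y\in Y}K(y),\qquad \mu_e=\sum_{y\in Y:\,e\notin y}K(y)+\frac1N\sum_{y\in Y:\,e\in y}K(y).$$
Thus $\mu_e$ is mainly the mass of nearby queries that omit $e$. For $\ell=0,\dots,m-1$, put
$$\tau_\ell=2^{\ell-3},\qquad \alpha_{e\ell}=\Bigl(\frac{\tau_\ell}{\tau_\ell+\mu_e}\Bigr)^m,\qquad d_\ell=\sum_{e\notin S}\alpha_{e\ell}w_e.$$
The quantity $d_\ell$ weighs the elements that $S$ omits although few nearby queries do. Writing $\operatorname{avg}_\ell$ for the average over $\ell$, the stage produces a penalty and new weights:
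$$g_j(S,w)=\operatorname{avg}_\ell\chi_j(d_\ell)-\eta_j\log(1+\mu),\qquad \Phi_j(S,w)_e=w_e\operatorname{avg}_\ell\bigl(1+\alpha_{e\ell}\chi_j'(d_\ell)\bigr).$$

Compose the stages by $G_{W+1}=0$ and
$$G_j(S,w)=g_j(S,w)+G_{j+1}\bigl(S,\Phi_j(S,w)\bigr).$$
Finally, let $\lambda(S)=t/(t+|S|)$. The *stage weights at $S$* are $w^1=\lambda(S)\mathbf 1$ and $w^{j+1}=\Phi_j(S,w^j)$. Define
$$P_Y(S)=3t+t\log(1+|S|/t)-G_1(S,w^1),\qquad \omega_Y^S=w^{W+1}.$$
The next lemma shows that $\omega_Y^S$ acts as a stable gradient of $P_Y$.

**Lemma 6.** For all histories $Y\subseteq\tilde Y$ and all sets $S,T$:

1. $2t\le P_Y(S)\le(m-1)t$, and $\lambda(S)\mathbf 1\le\omega_Y^S\le s\lambda(S)\mathbf 1$.
2. For $e\notin S$, $|P_Y(e\mid S)-\omega_Y^S(e)|\le\frac2m\omega_Y^S(e)$. For $S\subseteq T$, $P_Y(T)-P_Y(S)\le(\frac1a+\frac2m)\,\omega_Y^S(T\setminus S)$.
3. If $\omega_Y^S(S\triangle T)\le r$, then $\operatorname{dist}(\omega_Y^S,\omega_Y^T)\le\log2$.
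4. $P_{\tilde Y}(S)\ge P_Y(S)$. If $P_{\tilde Y}(S)\le P_Y(S)+H$, then $\operatorname{dist}(\omega_Y^S,\omega_{\tilde Y}^S)\le\log2$.

A stage may fail to amplify the weights if the history is crowded at its scale. With $Q$ queries, this can happen at only a few stages.

**Lemma 7 (Steepness).** There is $s_*$ with $e^{-O(\Delta)}s\le s_*\le s$ such that $\omega_Y^S(S)\ge s_*t/4$ for every history $Y$ and every $S\in Y$ with $|S|\ge t$.

### 4.3 The Adversary

Let $S_1,S_2,\dots$ now denote the queries. Write $P_q$ and $\omega_q^S$ for the potential and weights of the history $\{S_1,\dots,S_q\}$. For a finite family $\mathcal C$ of set functions, which we call *cuts*, define
$$\operatorname{smin}_{\mathcal C}(S)=-ms\log\sum_{c\in\mathcal C}e^{-c(S)/(ms)}.$$

> **Algorithm 2: The adversary**
>
> Start with $\mathcal C=\{c_0\}$, where $c_0(S)=|S|$. On query $S_q$:
>
> 1. Let $E_q=\{i<q:\ P_q(S_i)\le P_i(S_i)+H\}$, and let
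> $$b_q(S)=\max\Bigl(\{0\}\cup\bigl\{H-\tfrac1m\,\omega_q^{S_i}(S\triangle S_i):\ i\in E_q\bigr\}\Bigr).$$
> 2. If $|S_q|\ge t$, add to $\mathcal C$ the cut
> $$c_q(S)=P_q(S)+b_q(S)+\frac1{m^2}\sum_{e\in S_q:\ \bar e\in S}\omega_q^{S_q}(e).$$
> 3. Answer $A_q=\operatorname{smin}_{\mathcal C}(S_q)$.

The modular term of $c_q$ rewards the elements blocked by $S_q$. The term $b_q$ lifts the new cut above earlier answers.

**Lemma 8.** Every cut is $(a-12/m,\,4s)$-weakly submodular, and all its marginals lie in $[1/(6k),\,2s]$.

**Lemma 9.** Every answer satisfies $A_i\le P_i(S_i)+H/2$. Every cut $c_q$ with $q>i$ satisfies $c_q(S_i)\ge P_i(S_i)+H$.

Because of this gap, later cuts barely affect earlier answers, and one function explains the whole transcript.

**Lemma 10.** There is a normalized monotone $(\gamma,\beta)$-weakly submodular $f$ with $f(S_i)=A_i$ for all $i$ and $\mathrm{OPT}\ge s_*t/(16m^2)$.

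**Proof of Theorem 2.** On the function of Lemma 10, the algorithm repeats its interaction with the adversary. Its output is a query, so Lemmas 6 and 9 give $f(S_{\rm out})\le mt$. The ratio is at most $16m^3/s_*\le e^{O(\Delta)}/s$. Now apply (1). ∎

**Proof of Corollary 3.** Parts 1 and 2 combine Theorems 1 and 2, with $\beta=k$ in Theorem 2 for part 1.

For part 3, suppose the algorithm uses at most $c\log^2k/\log\log k$ random bits. Run it on every seed and keep the best output. This deterministic algorithm is at least as good as the original one's expectation. It has $\Delta\le(c^{1/3}+o(1))\log k$, so for small $c>0$ Theorem 2 bounds its ratio by $k^{-\theta/2}$. ∎

## 5 Conclusion

For fixed $\gamma<1$ and polynomially many near-feasible queries, giving up randomness costs a factor $k^{(1-\gamma)/(2-\gamma)+o(1)}$. Greedy insertion combined with local exchange attains the optimal exponent. In this model, randomness is also necessary for a guarantee that is independent of $\beta$, as that of MGPE is. Theorem 2 still gives polynomial hardness for nullity $k^{1-\varepsilon}$. We do not know whether unrestricted queries can improve the exponent.

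## References

- R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*, 1969.
- N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.
- L. Chen, M. Feldman and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy? *ICML*, 2018.
- A. Das and D. Kempe. Approximate submodularity and its applications. *JMLR*, 2018.
- M. Feldman and J. Ward. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.
- S. Fu, Y. Qiao, D. Tao, Z. Wan and Q. Zhang. Poisson exchange beyond submodularity. arXiv:2609.24569, 2026.
- K. Gatmiry and M. Gomez-Rodriguez. Non-submodular function maximization subject to a matroid constraint, with applications. arXiv:1811.07863, 2018.
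- C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity. *ICML*, 2019.
- S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games Econ. Behav.*, 2018.
- M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- T. Thiery and J. Ward. Two-sided weak submodularity for matroid constrained optimization and regression. *COLT*, 2022.
- Q. Zhang, S. Fu, S. Chen, C. Qian and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? arXiv:2610.26967, 2026.
- Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.

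## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 4

Let $p=|S|$, and let $h_d$ be the average of $f(S)-f(S\setminus D)$ over the $d$-subsets $D$ of $S$. Averaging weak submodularity over the pairs $S\setminus D\subseteq S$ gives $d(h_d-h_{d-1})\ge\gamma h_d$. Hence
$$h_1\le h_p\prod_{d=2}^p\Bigl(1-\frac\gamma d\Bigr)\le f(S)\Bigl(\frac2{p+1}\Bigr)^\gamma.$$
The claim follows from $I(S)=p\,h_1$. ∎

### A.2 Proof of Lemma 5

Extend $S_p$ to a base $B$, and take a Brualdi map $h$ from $B$ to an optimal base $O$. Let $o\in O\setminus S_p$ and $i=h^{-1}(o)$.

If $i\notin S_p$, then $S_p+o$ is independent, so $f(o\mid S_p)\le F_{p+1}-F_p$.

If $i\in S_p$, then $S_p-i+o$ is independent. Local optimality gives $f(o\mid S_p-i)\le f(i\mid S_p-i)+F_p/k$. Weak submodularity for the pair $\{i,o\}$ then gives
$$f(o\mid S_p)\le f(S_p+o)-f(S_p-i)\le\frac{2f(i\mid S_p-i)+F_p/k}{\gamma}.$$
Sum over $o$, and use $\sum_of(o\mid S_p)\ge\gamma(\mathrm{OPT}-F_p)$. ∎

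### A.3 Proof of Theorem 1

The values $F_p$ are nondecreasing. With $q=\lceil k^{1/(2-\gamma)}\rceil\le k$, some $p<q$ satisfies $F_{p+1}-F_p\le F_k/q$. We have $k/q\le k^\theta$, and Lemma 4 gives $I(S_p)\le2k^\theta F_k$. By Lemma 5,
$$\mathrm{OPT}\le\Bigl(1+\frac{4k^\theta+1}{\gamma^2}+\frac{k^\theta}\gamma\Bigr)F_k\le\frac{7k^\theta}{\gamma^2}F_k.$$
Taking instead $p=k$ and $I(S_k)\le\beta F_k$ gives $\mathrm{OPT}\le4\beta F_k/\gamma^2$.

Finally, $F_1\ge\gamma\,\mathrm{OPT}/k$. So there are $O(k\log(k/\gamma))$ exchanges in total, and each search uses $O(nk)$ queries. ∎

## Appendix B: Auxiliary Lemmas

When the stage $j$ is fixed, we omit it from $\chi,\eta,\xi,L$.

### B.1 The Profile

**Lemma 11.** Let $\varphi=1+\chi'$. For all $d,\tilde d\ge0$:

1. $0\le\chi(d)\le\eta/a$, $\ d\chi'(d)\le\eta$, and $\varphi(d)\le2R^{1-a}$.
2. $0\le-\chi''(d)\le2\chi'(d)/(d+L)$, and $(d+L)\varphi(d)\ge\xi$.
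3. For $\alpha,\tilde\alpha\in(0,1]$,
$$\log\frac{1+\tilde\alpha\chi'(\tilde d)}{1+\alpha\chi'(d)}\le\max\Bigl\{0,\log\frac{\tilde\alpha}\alpha\Bigr\}+\frac2\xi\,|\chi(\tilde d)-\chi(d)|.$$
4. For $0\le x\le d$, $\ x+\chi(d)-\chi(d-x)\le x\varphi(d)/a$.

*Proof.* Part 1 follows from $\int_0^\infty\frac{u^{a-1}}{1+u}du\le\frac1a+\frac1{1-a}$, from $u^a\le1+u$, and from $u\ge1/R$.

For part 2, $-\chi''/\chi'=(\frac{1-a}u+\frac1{1+u})/\eta\le2/(d+L)$. Also
$$(d+L)\varphi(d)=\eta\Bigl(u+\frac{(1-a)u^a}{1+u}\Bigr).$$
This is at least $\eta\ge\xi$ if $u\ge1$, and at least $(1-a)\eta R^{-a}/2=\xi$ otherwise.

Part 2 gives $|(\log\varphi)'|\le2\chi'/\xi$. Since $1+\alpha\chi'=1-\alpha+\alpha\varphi$, part 3 follows by changing $d$ and $\alpha$ in turn.

For part 4, the function $u^{1-a}\varphi=u^{1-a}+\frac{1-a}{1+u}$ is nondecreasing, because $u^a\le(1+u)^2$. Therefore
$$\int_{d-x}^d\varphi\le\varphi(d)\,\frac{d+L}a\Bigl(1-\Bigl(1-\frac x{d+L}\Bigr)^a\Bigr)\le\frac{x\varphi(d)}a.\qquad∎$$

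Part 1 and $\log(1+\mu)\le m$ imply
$$|G_j|\le2m\eta_j,\qquad w\le\Phi_j(S,w)\le2R^{1-a}w.\tag{3}$$

### B.2 Changing the Weights

**Lemma 12.** If $\operatorname{dist}(w,\tilde w)\le z$, then
$$\operatorname{dist}\bigl(\Phi_j(S,w),\Phi_j(S,\tilde w)\bigr)\le m^3z,\qquad |G_j(S,w)-G_j(S,\tilde w)|\le m^3\eta_jz.$$

*Proof.* Each of $1+\mu$ and $\tau_\ell+\mu_e$ has the form $h=\tau+\sum_yc_ye^{-x_y}$, where $\tau\ge1/8$, $c_y\in[0,1]$ and $x_y=w(S\triangle y)/(m^4\eta)$. Splitting the sum at $x_y=m$ gives
$$\sum_yc_yx_ye^{-x_y}\le m\sum_yc_ye^{-x_y}+Qme^{-m}\le mh.$$
So $\log h$ is $m$-Lipschitz in the logarithm of a uniform scaling of $w$. As $h$ is nonincreasing in each weight, replacing $w$ by $\tilde w$ changes $\log h$ by at most $mz$.

Hence $\alpha_{e\ell}$ changes by a factor of at most $e^{m^2z}$, and $d_\ell$ by at most $e^{(m^2+1)z}$. By Lemma 11(2), $\chi'(d_\ell)$ changes by a factor of at most $e^{2(m^2+1)z}$. The first claim follows from $3m^2+3\le m^3$.

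By Lemma 11(1), $g_j$ changes by at most $(m^2+1+m)\eta_jz$. By downward induction on $j$, the $G_{j+1}$ term changes by at most $m^6\eta_{j+1}z\le\eta_jz$. This proves the second claim. ∎

### B.3 Changing the Set

Fix $S,T$, put $D=S\triangle T$, and define
$$\Gamma_j(w)=\bigl[w(T)-G_j(T,w)\bigr]-\bigl[w(S)-G_j(S,w)\bigr].$$

**Lemma 13.** Let $w'=\Phi_j(S,w)$ and $w''=\Phi_j(T,w)$.

1. If $w'(D)\le\xi_j/m^4$, then $|\Gamma_j(w)-\Gamma_{j+1}(w')|\le w'(D)/m^2$ and $\operatorname{dist}(w',w'')\le5m\,w'(D)/\xi_j$.
2. If $w'(D)>\xi_j/m^4$ and $S\subseteq T$, then $\Gamma_j(w)\le(\frac1a+\frac1{m^2})\,w'(D)$.

*Proof.* Let $\alpha_{e\ell},d_\ell$ be the quantities at $S$, and let $d^T_\ell$ be the one at $T$. Put
$$x_\ell=\sum_{e\in T\setminus S}\alpha_{e\ell}w_e-\sum_{e\in S\setminus T}\alpha_{e\ell}w_e,\qquad\text{so that}\quad d_\ell-x_\ell=\sum_{e\notin T}\alpha_{e\ell}w_e.$$
Moving from $S$ to $T$ changes each $\log K(y)$ by at most $w(D)/(m^4\eta)$. It therefore changes each $\log\alpha_{e\ell}$ by at most $w(D)/(m^3\eta)$. Lemma 11(1) gives
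$$|\chi(d_\ell^T)-\chi(d_\ell-x_\ell)|\le w(D)/m^3.\tag{4}$$
The term $\eta\log(1+\mu)$ changes by at most $w(D)/m^4$. Define
$$J=w(T)-w(S)+\operatorname{avg}_\ell\bigl[\chi(d_\ell)-\chi(d_\ell-x_\ell)\bigr].$$
Then
$$\bigl|\Gamma_j(w)-J-G_{j+1}(S,w')+G_{j+1}(T,w'')\bigr|\le2w(D)/m^3.\tag{5}$$
By the definition of $w'$,
$$w'(T)-w'(S)=w(T)-w(S)+\operatorname{avg}_\ell x_\ell\chi'(d_\ell).\tag{6}$$

*Part 1.* We have $|x_\ell|\varphi(d_\ell)\le m\,w'(D)$ and $\operatorname{avg}_\ell|x_\ell|\chi'(d_\ell)\le w'(D)$. Lemma 11(2) gives $|x_\ell|/(d_\ell+L)\le m\,w'(D)/\xi\le m^{-3}$. So between $d_\ell$ and $d_\ell-x_\ell$, the derivative $\chi'$ stays within a factor $1\pm3m^{-3}$ of $\chi'(d_\ell)$. With (6) and (4), this yields
$$|J-w'(T)+w'(S)|\le3w'(D)/m^3,\qquad |\chi(d_\ell^T)-\chi(d_\ell)|\le2m\,w'(D).$$
Applying Lemma 11(3) in both directions,
$$\operatorname{dist}(w',w'')\le\frac{w(D)}{m^3\eta}+\frac{4m\,w'(D)}\xi\le\frac{5m\,w'(D)}\xi.$$
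By Lemma 12, $|G_{j+1}(T,w'')-G_{j+1}(T,w')|\le5w'(D)/m^5$. Substituting into (5) gives a total error of at most $6w'(D)/m^3\le w'(D)/m^2$.

*Part 2.* Now $0\le x_\ell\le\min\{d_\ell,w(D)\}$. Lemma 11(4) and (6) give
$$J\le w(D)+\Bigl(\frac1a-1\Bigr)\operatorname{avg}_\ell x_\ell+\frac1a\operatorname{avg}_\ell x_\ell\chi'(d_\ell)\le\frac{w'(D)}a.$$
By (3), the two $G_{j+1}$ terms in (5) contribute at most $4m\eta_{j+1}\le4w'(D)/m^4$. The claim follows. ∎

### B.4 Changing the History

**Lemma 14.** Let $Y\subseteq\tilde Y$ be histories and $\tilde w\le w$. Mark the maps defined from $\tilde Y$ with a tilde, and put $\delta=g_j(S,w)-\tilde g_j(S,\tilde w)$ and $w'=\Phi_j(S,w)$. Then $\delta\ge0$ and
$$G_j(S,w)-\tilde G_j(S,\tilde w)\ \ge\ \frac\delta2+G_{j+1}(S,w')-\tilde G_{j+1}(S,w')\ \ge\ 0.\tag{7}$$
If $\tilde w=w$, then also $\operatorname{dist}(w',\tilde\Phi_j(S,w))\le3mN\delta/\xi_j$.

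*Proof.* We use downward induction on $j$. Passing to $(\tilde Y,\tilde w)$ can only increase $\mu$ and $\mu_e$, so it can only decrease $\alpha_{e\ell}$ and $d_\ell$. Hence $\delta\ge0$, and
$$0\le\chi(d_\ell)-\chi(\tilde d_\ell)\le m\delta,\qquad 0\le\log\frac{1+\tilde\mu}{1+\mu}\le\frac\delta\eta.$$
Lemma 11(3) gives $\tilde\Phi_j(S,\tilde w)\le e^{2m\delta/\xi}w'$. By induction, $\tilde G_{j+1}$ is nondecreasing in the weights. Together with Lemma 12, this gives
$$\tilde G_{j+1}\bigl(S,\tilde\Phi_j(S,\tilde w)\bigr)\le\tilde G_{j+1}(S,w')+\frac{2m^4\eta_{j+1}}{\xi_j}\,\delta\le\tilde G_{j+1}(S,w')+\frac\delta2.$$
This proves the first inequality of (7). The second holds by induction.

Suppose $\tilde w=w$. Then $\tilde\mu_e-\mu_e\le\tilde\mu-\mu$ and $\tau_\ell+\mu_e\ge(1+\mu)/N$. By Bernoulli's inequality,
$$\frac{\tau_\ell+\tilde\mu_e}{\tau_\ell+\mu_e}\le1+N\,\frac{\tilde\mu-\mu}{1+\mu}\le\Bigl(\frac{1+\tilde\mu}{1+\mu}\Bigr)^N.$$
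So $\log\alpha_{e\ell}$ changes by at most $mN\delta/\eta$. Lemma 11(3) bounds the distance by $mN\delta/\eta+2m\delta/\xi\le3mN\delta/\xi$. ∎

## Appendix C: Proofs of Section 4.2

### C.1 Proof of Lemma 6

Part 1 follows from (3) and $2m\eta_1\le t$. For the other parts, let $w^j$ be the stage weights at $S$ for $Y$, and write $\omega=w^{W+1}$, $\lambda=\lambda(S)$ and $D=S\triangle T$.

*Part 2.* Let $S\subseteq T$. Apply Lemma 13(1) at stages $1,2,\dots$ until its hypothesis first fails, and then apply Lemma 13(2). If it never fails, use $\Gamma_{W+1}(\omega)=\omega(D)$. Since $w^j\le\omega$ and $W\le m$,
$$\Gamma_1(w^1)\le(1/a+1/m)\,\omega(D).$$
If $|D|=1$, the hypothesis never fails, because $\omega(D)\le s\le r$. In that case $|\Gamma_1(w^1)-\omega(D)|\le\omega(D)/m$.

Now
$$P_Y(T)-P_Y(S)=\Gamma_1(w^1)+\Bigl[t\log\Bigl(1+\frac{\lambda|D|}t\Bigr)-\lambda|D|\Bigr]+\bigl[G_1(T,\lambda\mathbf 1)-G_1(T,\lambda(T)\mathbf 1)\bigr].$$
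The first bracket is nonpositive, and is at least $-\lambda/t$ when $|D|=1$. Since $|\log(\lambda/\lambda(T))|\le\lambda|D|/t$, Lemma 12 bounds the absolute value of the second by $m^3\eta_1\lambda|D|/t\le\omega(D)/m^3$. Both claims follow.

*A recurrence.* Suppose that $m^3z_1\le mr/\xi_1$ and
$$z_{j+1}\le m^3z_j+6mr/\xi_j\qquad(1\le j\le W).\tag{8}$$
Since $\xi_{j-1}\ge m^9\xi_j$, induction gives $z_{j+1}\le7mr/\xi_j$. In particular, $z_{W+1}\le7/m^3\le\log2$.

*Part 3.* Let $z_j$ be the distance between the $j$-th stage weights at $S$ and at $T$. Since $\lambda|D|\le r$, we have $z_1\le2r/t$, which meets the initial condition. Lemmas 12 and 13(1) give (8).

*Part 4.* Put $\delta_j=g_j(S,w^j)-\tilde g_j(S,w^j)$. Unrolling (7) gives
$$P_{\tilde Y}(S)-P_Y(S)\ge\tfrac12\sum_j\delta_j\ge0.$$
If the left side is at most $H$, then each $\delta_j\le2H$. Let $z_j$ be the distance between the $j$-th stage weights at $S$ for the two histories. Then $z_1=0$. Lemmas 12 and 14 give (8), because $r=NH$. ∎

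### C.2 Proof of Lemma 7

Let $w^j$ be the stage weights at $S$. Define
$$n_j^-=\bigl|\{y\in Y:w^j(S\triangle y)\le L_j\}\bigr|,\qquad n_j^+=\bigl|\{y\in Y:w^j(S\triangle y)\le m^5\eta_j\}\bigr|.$$
Since $S\in Y$, we have $1\le n_j^-\le n_j^+\le Q$. Call stage $j$ *good* if $n_j^+\le e^\Delta n_j^-$, and *bad* otherwise. Recall that $e^\Delta=N/m^2$.

**Few stages are bad.** Let $h=\lceil1/\gamma\rceil$. We have $m^5\eta_{j+h}\le L_j$ and $w^{j+h}\ge w^j$, so $n_{j+h}^+\le n_j^-$. Along each residue class modulo $h$, the product of the ratios $n_j^+/n_j^-$ is therefore at most $Q$. So at most $B\triangleq h\log Q/\Delta$ stages are bad.

Now fix a good stage and omit its index. Choose $\ell$ with $2^\ell\le n^-<2^{\ell+1}$, so that $n^-/16<\tau_\ell\le n^-/8$.

**The profile is steep at $d_\ell$.** Call $e\notin S$ *popular* if it belongs to more than half of the sets counted by $n^-$. By double counting, popular elements have total weight at most $2L$.

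Every other $e\notin S$ has $\mu_e\ge\frac{n^-}2e^{-L/(m^4\eta)}\ge\tau_\ell$, and hence $\alpha_{e\ell}\le2^{-m}$. These elements contribute at most $2ks\,2^{-m}\le1\le L$ to $d_\ell$. Thus $d_\ell\le3L$, and
$$\chi'(d_\ell)\ge(1-a)R^{1-a}/8.$$

**Most elements of $S$ are amplified.** Let $\mu_e^0=\sum_{y\in Y:\,e\notin y}K(y)$ and $x_y=w(S\triangle y)/(m^4\eta)$. Splitting at $x_y=m$ gives $\mu\le2n^+$ and
$$\sum_{e\in S}w_e\mu_e^0\le m^4\eta\sum_yx_ye^{-x_y}\le2m^4\eta\,n^+.$$
Call $e\in S$ *exceptional* if $\mu_e^0>\tau_\ell/(2m)$. Exceptional elements have total weight at most
$$64m^5\eta\,n^+/n^-\le64m^3N\eta.$$
We also have $\mu/N\le2n^-/m^2\le\tau_\ell/(2m)$. So every other $e\in S$ has $\mu_e\le\tau_\ell/m$, and hence $\alpha_{e\ell}\ge1/3$. This stage multiplies its weight by at least
$$\frac{\alpha_{e\ell}\chi'(d_\ell)}m\ge\frac{R^{1-a}}{m^2}=\frac{s^{1/W}}{2m^2}.$$

**Combining the stages.** Let $X$ be the set of elements that are exceptional at some good stage. All weights are at least $\lambda=\lambda(S)$, so $\lambda|X|\le128m^3N\eta_1\le t/4$. Since $|S|\ge t$, we have $\lambda|S|\ge t/2$.

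No stage decreases a weight. Thus each element of $S\setminus X$ has final weight at least $\lambda s_*$, where
$$s_*\triangleq s\,k^{-B/W}(2m^2)^{-W}.$$
It follows that $\omega_Y^S(S)\ge s_*t/4$. Finally, $W\log m=O(\Delta)$ and
$$\frac{B\log k}W\le\frac{h\log Q\,\log k\,\log\log k}{\Delta^2}=h\Delta.$$
So $s_*\ge e^{-O(\Delta)}s$. ∎

## Appendix D: Proofs of Section 4.3

### D.1 Proof of Lemma 8

The claim is clear for $c_0$. Fix $q\ge1$ and omit it from the notation. We first show that, for all $S,T$,
$$|b(T)-b(S)|\le\tfrac4m\,\omega^S(S\triangle T).\tag{9}$$
If $\omega^S(S\triangle T)>r$, this follows from $0\le b\le H\le r/m$.

Otherwise, let $X\in\{S,T\}$ have the larger value of $b$. We may assume $b(X)>0$, attained at index $i$. Then $\omega^{S_i}(X\triangle S_i)<mH\le r$. Lemma 6(3) gives $\omega^{S_i}\le2\omega^X\le4\omega^S$. The difference in (9) is at most $\omega^{S_i}(S\triangle T)/m$, which proves (9).

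By (9) and Lemma 6(2), the marginal of $e$ at $S$ under $P+b$ is within a factor $1\pm6/m$ of $\omega^S(e)$. The increment from $S$ to $T\supseteq S$ is at most $(1/a+6/m)\,\omega^S(T\setminus S)$. So $P+b$ is monotone and $(a-12/m)$-weakly submodular.

Its marginals at $S$ lie in $[\lambda(S)/2,\,2s\lambda(S)]$, and $\lambda$ decreases with $|S|$. Hence the marginal of an element grows by a factor of at most $4s$ on passing to a superset. Summing along a chain shows that $P+b$ has upper ratio $4s$.

The modular term preserves both ratios and adds at most $s/m^2$ to a marginal. So all marginals of the cut lie between $\lambda(S)/2\ge1/(6k)$ and $(1+6/m+1/m^2)s\le2s$. ∎

### D.2 Proof of Lemma 9

Let $q>i$. If $i\in E_q$, then $b_q(S_i)\ge H$, and $P_q(S_i)\ge P_i(S_i)$ by Lemma 6(4). If $i\notin E_q$, then $P_q(S_i)>P_i(S_i)+H$. This proves the second claim.

For the first claim, note that $A_i$ is at most the value at $S_i$ of any cut present at time $i$. If $|S_i|\le2t$, then $A_i\le c_0(S_i)\le2t\le P_i(S_i)$.

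Suppose $|S_i|>2t$. Let $p\le i$ be the least index such that
$$\omega_p^{S_p}(S_i\triangle S_p)\le2mH.\tag{10}$$
It exists because $i$ qualifies. If $|S_p|<t$, the left side would exceed $t/2>2mH$. So $|S_p|\ge t$, and the cut $c_p$ exists. We bound its three terms at $S_i$.

- By Lemma 6(4), $P_p(S_i)\le P_i(S_i)$.
- We claim $b_p(S_i)=0$. Otherwise some $u\in E_p$ has $\omega_p^{S_u}(S_i\triangle S_u)<mH$. Since $u\in E_p$, Lemma 6(4) gives $\omega_u^{S_u}\le2\omega_p^{S_u}$. Then $u<p$ also satisfies (10), a contradiction.
- Suppose $e\in S_p$ and $\bar e\in S_i$. Either $e\in S_p\setminus S_i$, or $e$ lies in one of the at most $\nu$ blocks contained in $S_i$. By (10), the modular term is at most $(2mH+2s\nu)/m^2\le H/2$.

Hence $A_i\le c_p(S_i)\le P_i(S_i)+H/2$. ∎

### D.3 Proof of Lemma 10

Let $\mathcal C$ be the final family of cuts. Put $\vartheta=ms$, $f_0=\operatorname{smin}_{\mathcal C}$ and $\pi_c^S=e^{(f_0(S)-c(S))/\vartheta}$. Each $\pi^S$ is a probability vector, and
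$$f_0(T)-f_0(S)=-\vartheta\log\sum_c\pi_c^Se^{-(c(T)-c(S))/\vartheta}=\vartheta\log\sum_c\pi_c^Te^{(c(T)-c(S))/\vartheta}.\tag{11}$$

**The ratios of $f_0$.** By (11) and Lemma 8, every marginal of $f_0$ is at least $1/(6k)$. Jensen's inequality gives
$$\sum_c\pi_c^T\bigl(c(T)-c(S)\bigr)\le f_0(T)-f_0(S)\le\sum_c\pi_c^S\bigl(c(T)-c(S)\bigr).$$
Every marginal of a cut is at most $2\vartheta/m$. In (11), use $\log x\le x-1$, together with $1-e^{-x}\ge x(1-x/2)$ and $e^x-1\le2x$ on $[0,1]$. This gives
$$f_0(e\mid S)\ge\Bigl(1-\frac1m\Bigr)\sum_c\pi_c^S\,c(e\mid S),\qquad f_0(e\mid T-e)\le2\sum_c\pi_c^T\,c(e\mid T-e).$$
By Lemma 8, $f_0$ is therefore $(a-13/m,\,8s)$-weakly submodular.

**Matching the answers.** By Lemma 9, each cut added after time $i$ exceeds $A_i$ at $S_i$ by at least $H/2\ge m^2\vartheta/2$. Hence
$$0\le A_i-f_0(S_i)\le\vartheta Qe^{-m^2/2}\le\frac1{6km}.$$
Define $f(S_i)=A_i$ on the queries, and $f=f_0$ elsewhere. For $S\subsetneq T$, the increment $f(T)-f(S)$ is within a factor $1\pm1/m$ of that of $f_0$. So $f$ is monotone and $(a-15/m,\,9s)$-weakly submodular. Here $a-15/m=\gamma$ and $9s\le\beta$. The first query is $\varnothing$ and creates no cut, so $f(\varnothing)=c_0(\varnothing)=0$.

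**A valuable base.** Let $O$ be a uniformly random base. For a cut $c_q$ with $q\ge1$, put $\Omega=\omega_q^{S_q}(S_q)$. Lemmas 6(1) and 7 give $\Omega\ge\max\{t/2,\,s_*t/4\}$. The sum
$$X_q=\sum_{e\in S_q:\ \bar e\in O}\omega_q^{S_q}(e)$$
has mean $\Omega/2$. Different blocks contribute independently, and the squares of their ranges sum to at most $s\Omega$. By Hoeffding's inequality,
$$\Pr[X_q<\Omega/4]\le e^{-\Omega/(8s)}\le e^{-m}<1/Q.$$
So some base $O$ has $c_q(O)\ge2t+s_*t/(16m^2)$ for all such $q$. By (2), $c_0(O)=k\ge st$ satisfies the same bound. Consequently,
$$f(O)\ge f_0(O)\ge\min_{c\in\mathcal C}c(O)-\vartheta\log(Q+1)\ge\frac{s_*t}{16m^2}.\qquad∎$$
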